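\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Snp}{\mathcal{S}_n^+}
\newcommand{\Tsel}{T^{\mathrm{sel}}}
\newcommand{\ub}[1]{#1^{\uparrow}}
\newcommand{\jdet}{{\sqcup_{\det}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Eigenvectors of tropical Kraus maps]{A short proof that irreducible
tropical Kraus maps have positive definite eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tropical Kraus maps were introduced by Gaubert and Stott to build piecewise
quadratic Lyapunov functions for switched systems. Their existence theorem
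states that the map given by the minimum volume selection of upper bounds has a
positive definite eigenvector whenever an associated lifted set of matrices is
irreducible. We give a short and complete proof, valid for any finite number of
modes, invertible or not. We add to the argument of the map a multiple of the
identity which is forced to vanish at a fixed point, and we apply Brouwer's
theorem once, on the whole set of density matrices. This replaces the analysis
of a damped iteration and the construction of an invariant convex set inside
the cone.
\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Non-linear eigenproblems for switched systems}

The growth rate of a linear system under arbitrary switching is the joint
spectral radius of its modes. Ahmadi, Jungers, Parrilo and
Roozbehani~\cite{AJPR} bound this rate using maxima of quadratic forms, which
are indexed by the states of an automaton and found by semidefinite
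programming. Gaubert and Stott~\cite{GS17} obtain such forms from a non-linear
eigenvector of a \emph{tropical Kraus map}, in which minimal upper bounds for
the L\"owner order play the part that sums play in a completely positive map.

Their existence result~\cite[Theorem~4]{GS17} concerns the map $\Tsel$ that
selects the upper bound of minimum volume. Under an irreducibility assumption,
it provides a positive definite eigenvector. The difficulty, pointed out
in~\cite[Remark~3]{GS17}, is that $\Tsel$ is in general neither monotone nor
contracting, and cannot be extended continuously to the boundary of the cone.
The proof sketched there has the following steps:
\begin{enumerate}
\item a two-sided comparison between the minimum volume selection and the sum,
drawn from the work of Allamigeon et al.~\cite{AGGPS} in the case of two
matrices;
\item the fact that some iterate of a damped and normalized map
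$\widehat{\Tsel}$ takes only positive definite values;
\item the construction of a compact convex set of positive definite matrices
that is invariant under $\widehat{\Tsel}$;
\item the continuity of the selection, and Brouwer's theorem on that set.
\end{enumerate}
Tropical Kraus maps are also studied in Stott's thesis~\cite{Stott}. We have
not had access to its text, so our comparisons refer to~\cite{GS17}.

The closest argument to ours that we know is in a later paper of the same
authors on nonnegative matrices~\cite[Theorem~3]{GS18}. There, Brouwer's
theorem is applied on the closed simplex, and irreducibility is used afterwards
to obtain positivity. This relies on the continuity of their operator up to the
boundary, which is precisely what $\Tsel$ lacks.

\subsection{Contribution}

We prove the existence theorem without steps (2) and (3), and with a crude
bound on eigenvalues in place of step (1). Apart from basic matrix analysis, we
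use only Brouwer's theorem: a continuous self-map of a non-empty compact convex
subset of a Euclidean space has a fixed point.

The idea is to consider the set $K$ of trace one matrices satisfying the linear
inequalities that an eigenvector must satisfy. Irreducibility makes every
element of $K$ positive definite. Hence
\[
X\longmapsto \Tsel\big(X+\dist(X,K)\,I\big)
\]
is continuous on all positive semidefinite matrices of trace one. An
eigenvector of this modified map still satisfies the inequalities defining $K$,
so the modification vanishes there.

The ingredients have classical origins. Normalizing a positive map and applying
Brouwer's theorem is a standard proof of the Perron--Frobenius
theorem~\cite{DH}. The invariant kernel argument is the usual one for
irreducible completely positive maps~\cite{EHK,Farenick}. The control of a
non-monotone map through a monotone minorant goes back to
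Krasnoselskii~\cite{Kras}. Altering a map only where an a priori estimate
excludes solutions is in the spirit of Schaefer's method~\cite{Schaefer}.
Perturbations toward the interior of the cone, of a fixed size $\varepsilon$,
appear in~\cite[Section~5.4]{LN} and, for numerical purposes,
in~\cite[Section~4.4]{GS17}. What we add is the choice of $\dist(X,K)$ as the
size of the perturbation, which gives an exact eigenvector without a passage to
the limit.

Section~\ref{sec-mub} proves the facts we need about the minimum volume
selection. Section~\ref{sec-kraus} defines tropical Kraus maps and proves the
existence theorem.

\section{MINIMUM VOLUME UPPER BOUNDS}\label{sec-mub}

Let $\Sn$ be the space of real symmetric $n\times n$ matrices and $\Snp$ the
cone of positive semidefinite ones. We write $P\preceq Q$ if $Q-P\in\Snp$ (the
L\"owner order), and $P\succ0$ if $P$ is positive definite. Norms and distances
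refer to the spectral norm. For a tuple $\Qs=(Q_1,\dots,Q_r)$ of matrices in
$\Snp$, we put
\[
\ub{\Qs}\coloneqq\{Y\in\Sn \colon Y\succeq Q_k \text{ for all } k\}\,.
\]
The minimal elements of this set are the \emph{minimal upper bounds} of $\Qs$.
They form a set denoted by $\bigvee\Qs$.

The next lemma gathers standard properties of the L\"owner--John
ellipsoid~\cite{John}. We include the proof to be self-contained.

\begin{lemma}\label{lem-det}
Let $\D$ be the set of tuples $\Qs\in(\Snp)^r$ whose sum $S=\sum_kQ_k$ is
positive definite. For $\Qs\in\D$, the determinant has a unique minimizer
$\jdet\Qs$ on $\ub{\Qs}$. This matrix is a minimal upper bound of $\Qs$, it
depends continuously on $\Qs\in\D$, and
\begin{equation}\label{e-bound}
\jdet\Qs\preceq r^{n-1}S\,.
\end{equation}
\end{lemma}

\begin{proof}
We have $S\in\ub{\Qs}$, and every $Y\in\ub{\Qs}$ satisfies
$Y\succeq S/r\succ0$. If in addition $\det Y\leq\det S$, the eigenvalues of
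$S^{-1/2}YS^{-1/2}$ are at least $1/r$ and their product is at most $1$, so
$Y\preceq r^{n-1}S$. By compactness a minimizer exists, and it
satisfies~\eqref{e-bound}.

For $Y\succ0$, the inequality $Y\succeq Q_k$ is equivalent to
$Q_k^{1/2}Y^{-1}Q_k^{1/2}\preceq I_n$, since both mean that
$\|Y^{-1/2}Q_k^{1/2}\|\leq1$. So the inverses of the upper bounds form a convex
set, and uniqueness follows from the strict concavity of $\log\det$. An upper
bound lying below the minimizer is itself a minimizer, which proves minimality.

Finally, let $\Qs^{(t)}\to\Qs$ in $\D$ and put $Y=\jdet\Qs$. The sequence
$\jdet\Qs^{(t)}$ is bounded by~\eqref{e-bound}, and any cluster point $Y'$ lies
in $\ub{\Qs}$. Given $\varepsilon>0$, the matrix $Y+\varepsilon I_n$ is an
upper bound of $\Qs^{(t)}$ for large $t$, so
$\det Y'\leq\det(Y+\varepsilon I_n)$. Hence $\det Y'\leq\det Y$, and $Y'=Y$ by
uniqueness.
\end{proof}

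When all the $Q_k$ are positive definite, $(\jdet\Qs)^{-1}$ maximizes
$\log\det P$ subject to $0\prec P\preceq Q_k^{-1}$ for all $k$, which is the
definition given in~\cite[Section~3]{GS17}. Lemma~\ref{lem-det} provides the
unique continuous extension of that selection to $\D$. The extension is needed
when some modes are singular.

\section{EIGENVECTORS OF TROPICAL KRAUS MAPS}\label{sec-kraus}

\subsection{Definitions}

We use the setting of~\cite[Section~4]{GS17}. The data are real $n\times n$
matrices $A_\sigma$ indexed by $\Sigma=\{1,\dots,m\}$, a set of states
$\W=\{1,\dots,p\}$, and a transition map $(i,\sigma)\mapsto i\cdot\sigma$ from
$\W\times\Sigma$ to $\W$. For $X=(X_1,\dots,X_p)\in(\Snp)^p$ and $j\in\W$, let
\[
\Qs_j(X)\coloneqq
\big(A_\sigma^\top X_iA_\sigma\big)_{(i,\sigma)\colon i\cdot\sigma=j}\,.
\]
The multivalued \emph{tropical Kraus map} $T$ and its minimum volume selection
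$\Tsel$ have coordinates
\[
T_j(X)\coloneqq\bigvee\Qs_j(X)\,,\qquad
\Tsel_j(X)\coloneqq\jdet\Qs_j(X)\,,
\]
the latter being defined when the matrices in $\Qs_j(X)$ have a positive
definite sum. A nonzero $X$ is an \emph{eigenvector} of $T$, with eigenvalue
$\lambda$, if $\lambda X_j\in T_j(X)$ for every $j$.

We identify $X$ with the block diagonal matrix of size $np$ with blocks $X_j$,
and we denote the identity matrix of that size by $I$. To each triple
$\alpha=(i,\sigma,j)$ with $i\cdot\sigma=j$ corresponds the \emph{lifted
matrix} $B_\alpha\coloneqq E_{ij}\otimes A_\sigma$, where the $E_{ij}$ are the
$p\times p$ matrix units. Then
\begin{equation}\label{e-lift}
B_\alpha^\top XB_\alpha=E_{jj}\otimes\big(A_\sigma^\top X_iA_\sigma\big)\,.
\end{equation}
The set $\{B_\alpha\}$ is \emph{irreducible} if $\{0\}$ and $\R^{np}$ are its
only common invariant subspaces. As usual, the $1\times1$ zero matrix alone
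does not count as irreducible (the normalization in~\eqref{e-hat} below would
be meaningless). Thus an irreducible set contains a nonzero matrix.

Finally, let $\Delta_p\coloneqq\{X\in(\Snp)^p\colon\tr X=1\}$, a compact convex
set. The damped map of~\cite{GS17} is
\begin{equation}\label{e-hat}
\widehat{\Tsel}(X)\coloneqq
\frac12\Big[\frac{\Tsel(X)}{\tr\Tsel(X)}+X\Big]\,.
\end{equation}

\subsection{Existence of a positive definite eigenvector}

The fixed point argument needs only three properties of $\Tsel$, so we state it
for any map that has them.

\begin{theorem}\label{th-general}
Assume that $\{B_\alpha\}$ is irreducible. Let $F$ be a map from the positive
definite elements of $(\Snp)^p$ to $(\Snp)^p$ that is continuous, is bounded on
bounded sets, and satisfies
\begin{equation}\label{e-dom}
F(X)\succeq B_\alpha^\top XB_\alpha
\qquad\text{for all $\alpha$ and all $X\succ0$}\,.
\end{equation}
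Then $F(X)=\lambda X$ for some positive definite $X\in\Delta_p$ and some
$\lambda>0$.
\end{theorem}

\begin{proof}
Put $c\coloneqq\sup\{\tr F(Y)\colon 0\prec Y\preceq2I\}<\infty$ and
\[
K\coloneqq\{X\in\Delta_p\colon
B_\alpha^\top XB_\alpha\preceq cX\text{ for all }\alpha\}\,.
\]
This set is closed, and it contains $I/(np)$ because
$B_\alpha^\top B_\alpha\preceq F(I)\preceq cI$. Every $X\in K$ is positive
definite. Indeed, if $Xv=0$, then $(B_\alpha v)^\top X(B_\alpha v)\leq0$, so
$XB_\alpha v=0$. Thus $\ker X$ is a common invariant subspace, and it is
$\{0\}$ since $X\neq0$.

For $X\in\Delta_p$, define
\[
Z(X)\coloneqq X+\dist(X,K)\,I\,.
\]
This matrix is positive definite, because either $X\in K$ or $\dist(X,K)>0$.
The elements of $\Delta_p$ lie between $0$ and $I$, so $\dist(X,K)\leq1$ and
$X\preceq Z(X)\preceq2I$. Some $B_\alpha$ is nonzero, so~\eqref{e-dom} and the
choice of $c$ give $0<\tr F(Z(X))\leq c$.

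By Brouwer's theorem, the continuous self-map $X\mapsto F(Z(X))/\tr F(Z(X))$ of
$\Delta_p$ has a fixed point $X$. That is, $F(Z(X))=\lambda X$ with
$0<\lambda\leq c$. For every $\alpha$,
\[
B_\alpha^\top XB_\alpha\preceq B_\alpha^\top Z(X)B_\alpha
\preceq F(Z(X))=\lambda X\preceq cX\,.
\]
Hence $X\in K$. Therefore $X\succ0$, $Z(X)=X$, and $F(X)=\lambda X$.
\end{proof}

We now deduce the theorem of Gaubert and Stott.

\begin{theorem}[{\cite[Theorem~4]{GS17}}]\label{th-main}
Assume that $\{E_{ij}\otimes A_\sigma\colon i\cdot\sigma=j\}$ is irreducible.
Then $\Tsel$ is defined at every positive definite point, and there are
$\lambda>0$ and a positive definite $X\in\Delta_p$ such that
\[
\Tsel(X)=\lambda X\qquad\text{and}\qquad\widehat{\Tsel}(X)=X\,.
\]
\end{theorem}

\begin{proof}
The common kernel of the $B_\alpha$ is an invariant subspace other than
$\R^{np}$, so it is $\{0\}$. Hence
$S(X)\coloneqq\sum_\alpha B_\alpha^\top XB_\alpha$ is positive definite
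whenever $X$ is. By~\eqref{e-lift}, the $j$-th block of $S(X)$ is the sum of
the tuple $\Qs_j(X)$, which has at most $mp$ terms. Applying
Lemma~\ref{lem-det} to each block, we see that $\Tsel$ is defined and
continuous on $\{X\succ0\}$, where it satisfies
\[
B_\alpha^\top XB_\alpha\preceq\Tsel(X)\preceq(mp)^{n-1}S(X)
\qquad\text{for all }\alpha\,.
\]
So Theorem~\ref{th-general} applies to $F=\Tsel$ and gives $X$ and $\lambda$.
Taking traces yields $\lambda=\tr\Tsel(X)$, whence $\widehat{\Tsel}(X)=X$.
\end{proof}

Since $\Tsel_j(X)\in T_j(X)$ by Lemma~\ref{lem-det}, the statement for the
multivalued map follows.

\begin{corollary}[{\cite[Corollary~1]{GS17}}]
Under the assumption of Theorem~\ref{th-main}, the map $T$ has a positive
definite eigenvector with a positive eigenvalue.
\end{corollary}

\begin{remark}
The experiments of~\cite{GS17} do not use $\jdet$. They combine the matrices
$A_\sigma^\top X_iA_\sigma+\varepsilon I_n$ one after another by the operation
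$(P,Q)\mapsto(P+Q+|P-Q|)/2$, where $|D|=(D^2)^{1/2}$. This operation is
continuous on $\Sn\times\Sn$, and it returns an upper bound of $P$ and $Q$
because $|D|\succeq\pm D$. So, when the lifted set is irreducible,
Theorem~\ref{th-general} covers this map as well, for every $\varepsilon\geq0$
and every fixed order of evaluation.
\end{remark}

\begin{remark}
Boundedness cannot be omitted from Theorem~\ref{th-general}. Take $n=1$, $p=2$
and $\{B_\alpha\}=\{E_{12},E_{21}\}$. The map
$F(x_1,x_2)=(x_2+x_1^2/x_2,\;x_1)$ is continuous for $x_1,x_2>0$ and
satisfies~\eqref{e-dom}. It has no positive eigenvector, as
$F_1(x)/F_2(x)>x_1/x_2$.
\end{remark}

\section{CONCLUDING REMARKS}

Under irreducibility of the lifted set, the existence of a positive definite
eigenvector rests on three features of the minimum volume selection: it returns
an upper bound, it is continuous on $\D$, and it stays bounded when its
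arguments do. The set $K$ need not be invariant, and the damping
in~\eqref{e-hat} plays no part.

Like the argument of~\cite{GS17}, ours is not constructive. It says nothing
about the uniqueness of the eigenvector, or about the convergence of the
iteration $X^{(k+1)}=\widehat{\Tsel}(X^{(k)})$ proposed there to compute it.

\begin{thebibliography}{99}

\bibitem{AJPR}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani.
Joint spectral radius and path-complete graph Lyapunov functions.
\emph{SIAM J. Control Optim.}, 52(1):687--717, 2014.

\bibitem{AGGPS}
X.~Allamigeon, S.~Gaubert, E.~Goubault, S.~Putot, and N.~Stott.
A scalable algebraic method to infer quadratic invariants of switched systems.
\emph{ACM Trans. Embedded Comput. Syst.}, 15(4), 2016.

\bibitem{DH}
G.~Debreu and I.~N. Herstein.
Nonnegative square matrices.
\emph{Econometrica}, 21:597--607, 1953.

\bibitem{EHK}
D.~E. Evans and R.~H{\o}egh-Krohn.
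Spectral properties of positive maps on $C^*$-algebras.
\emph{J. London Math. Soc. (2)}, 17:345--355, 1978.

\bibitem{Farenick}
D.~R. Farenick.
Irreducible positive linear maps on operator algebras.
\emph{Proc. Amer. Math. Soc.}, 124:3381--3390, 1996.

\bibitem{GS17}
S.~Gaubert and N.~Stott.
Tropical Kraus maps for optimal control of switched systems.
In \emph{Proc. 56th IEEE Conference on Decision and Control}, 2017.
Numbering as in arXiv:1706.04471.

\bibitem{GS18}
S.~Gaubert and N.~Stott.
A convergent hierarchy of non-linear eigenproblems to compute the joint
spectral radius of nonnegative matrices.
arXiv:1805.03284, 2018.

\bibitem{John}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday},
pages 187--204. Interscience, 1948.

\bibitem{Kras}
M.~A. Krasnoselskii.
\emph{Positive Solutions of Operator Equations}.
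Noordhoff, Groningen, 1964.

\bibitem{LN}
B.~Lemmens and R.~Nussbaum.
\emph{Nonlinear Perron--Frobenius Theory}.
Cambridge Tracts in Mathematics 189. Cambridge University Press, 2012.

\bibitem{Schaefer}
H.~Schaefer.
\"Uber die Methode der a priori-Schranken.
\emph{Math. Ann.}, 129:415--416, 1955.

\bibitem{Stott}
N.~Stott.
\emph{Minimal upper bounds in the L\"owner order and application to invariant
computation for switched systems}.
PhD thesis, Universit\'e Paris-Saclay, 2017.

\end{thebibliography}

\end{document}
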